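# Sharp Stability and Generalization Rates for Adversarial Diffusion Training of Linear Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known generalization bound for adversarial diffusion training contains a term that grows linearly with the number of iterations $T$ and does not decay with the sample size. We determine what should replace this term for linear classifiers, including logistic regression, under $\ell_p$ attacks with $1<p<\infty$. One explicit function $\Gamma$ of $p$, $T$ and the dimension governs both stability and generalization. For $K$ agents with $N$ samples each, the attack adds a term proportional to $\Gamma$ to the worst-case stability, and a term proportional to $\Gamma/\sqrt{KN}$ to the generalization gap. We prove matching lower bounds for both. For $p=2$ we have $\Gamma=1$, while every other finite $p$ gives $\Gamma=\sqrt T$ in high dimension. With small step-sizes, the $\ell_\infty$ attack is as stable as the $\ell_2$ attack.

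## 1. Introduction

An algorithm generalizes when its output depends little on any one sample [2]. For smooth convex losses, stochastic gradient descent has this property because its steps are non-expansive [3]. The same argument applies over networks [8, 9].

Adversarial training makes the loss non-smooth. For general non-smooth convex losses, $T$ steps of size $\mu$ add an instability of order $\mu\sqrt T$ [4], and related bounds hold under Hölder smoothness [5]. The non-smooth bound was applied to adversarial training in [6]. Xiao et al. [7] placed the effect of an attack of radius $\epsilon$ between $\epsilon\mu\sqrt T$ and $\epsilon\mu T$, using a specially designed loss for the lower bound.

Hosseini, Cao and Sayed [1] extended the upper bound to the adversarial diffusion strategy of [10]. They obtained a gap of order $\mu T(\epsilon+1/(KN))$ and illustrated it on robust logistic regression. This raises the question of how much of the $\epsilon\mu T$ term is present in that model.

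Linear classifiers satisfy uniform convergence on balls, even under attack [11]. The closest algorithmic result is due to Amir, Livni and Srebro [12]. For full-batch gradient descent on generalized linear models with $n$ samples, they obtain a generalization term $\tilde O(\mu T/n+\mu\sqrt{T/n})$. Their analysis involves neither an attack nor a network, and its accompanying lower bound concerns trajectories rather than the gap.

Our contributions are as follows.

1. For every combination matrix, we replace the factor $T$ in the adversarial term by $\Gamma(T)$ for stability and by $\Gamma(T)/\sqrt{KN}$ for generalization (Theorem 1). For the $\ell_2$ attack simulated in [1], this term does not grow with $T$.
2. For $1<p<\infty$, we show that logistic regression attains the adversarial stability term on every connected graph with self-loops (Theorem 2).
3. For the same $p$, we show that the generalization term is attained on large complete graphs (Theorem 3). Thus any positive attack radius slows the worst-case decay of the gap from $1/K$ to $1/\sqrt K$.

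## 2. Problem Setting

There are $K$ agents and a nonnegative combination matrix $A=[a_{\ell k}]$ whose columns sum to one. Agent $k$ holds $N$ independent samples $(x,y)\in\mathbb R^M\times\{\pm1\}$ from a distribution $\mathcal D_k$, where $M\ge2$. We write $z=yx$, and $\|\cdot\|$ denotes the Euclidean norm.

The loss is $f(-yx^\top w)$ for a link function $f$. The attack set is $\Delta=\{\delta:\|\delta\|_p\le\epsilon\}$, with $1<p\le\infty$ and $\epsilon>0$. Let $1/p+1/q=1$ and $h(w)=\epsilon\|w\|_q$. The adversarial loss is then
$$g(w;z)=f\big(h(w)-z^\top w\big).$$

Let $b(w)$ maximize $b^\top w$ over $\Delta$, with any fixed measurable rule for ties. The optimal attack is $-y\,b(w)$. For $p<\infty$ and $w\ne0$, the maximizer $b(w)=\nabla h(w)$ is unique and continuous in $w$, and $b(\lambda w)=\operatorname{sign}(\lambda)b(w)$ for $\lambda\neq0$.

All agents start from a common point $w_0$. At step $n$, agent $\ell$ draws an independent uniform index $i_{\ell,n}\in\{1,\dots,N\}$, which selects the sample $z_\ell(n)$. The agents then adapt and combine:
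$$w_{k,n}=\sum_{\ell}a_{\ell k}\,G_{z_\ell(n)}(w_{\ell,n-1}),\qquad G_z(w)=w+\mu f'\big(h(w)-z^\top w\big)\big(z-b(w)\big).\tag{1}$$

On a dataset $S$, agent $k$ outputs $F_k(S)=w_{k,T}$. Let $R(w)=\frac1K\sum_\ell\mathbb E_{\mathcal D_\ell}\,g(w;z)$, and let $R_S$ be the average of $g$ over all $KN$ samples. We study
$$\epsilon_{\rm gen}=\mathbb E\big[R(F_k(S))-R_S(F_k(S))\big].$$

Two parameters describe the attack set. They are its Euclidean circumradius $\rho$ and the ratio $\kappa$ of its circumradius to its inradius:
$$\rho=\epsilon\max\{1,M^{1/2-1/p}\},\qquad\kappa=M^{|1/2-1/p|}.$$
In particular, $(\rho/\kappa)\|w\|\le h(w)\le\rho\|w\|$. Throughout, $c$ and $C$ are positive constants that depend only on $p$.

## 3. Stability Analysis

The analysis has three steps. We first locate where the adaptation step can expand distances. We then show that the recursion stays near a non-expansive one. Finally, we apply uniform convergence around the non-expansive trajectory. Proofs are in Appendix A.

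**Assumption 1 (Smooth link and bounded features).** The link $f$ is convex, $0\le f'\le1$, and $f'$ is $\beta$-Lipschitz. All features satisfy $\|x\|\le X$. With $L=X+\rho$, the step-size satisfies $\mu\beta L^2\le1$.

Logistic regression has $f(t)=\ln(1+e^t)$ and $\beta=1/4$. The step-size condition is the one used in [1], where $L_w=L$ and $L_{ww}=\beta L^2$.

**Definition 1 (Model stability).** For datasets $S$ and $\tilde S$, let $S^{(ij)}$ be $S$ with sample $i$ of agent $j$ taken from $\tilde S$. Define
$$\eta_k(S,\tilde S)=\frac1{KN}\sum_{i,j}\mathbb E\,\|F_k(S)-F_k(S^{(ij)})\|,$$
where the expectation is over the indices.

Averaging over $S$ and $\tilde S$ gives the on-average stability of [1, 5]. Our bounds involve the growth function
$$\Gamma(T)=\begin{cases}\min\{\sqrt T,\ \kappa\},&1<p\le2,\\[2pt]\min\big\{\sqrt T,\ \kappa^{\frac1{p-1}}\,T^{\frac{p-2}{2p-2}}\big\},&2<p<\infty,\\[2pt]1+\sqrt{\mu\beta L^2T},&p=\infty.\end{cases}\tag{2}$$
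It is nondecreasing in $T$, while $\Gamma(T)/\sqrt T$ is nonincreasing.

**Lemma 1 (Adaptation step).** Under Assumption 1, for all $z,w,w'$ there is $\lambda\in[0,\mu]$ such that, with $b=b(w)$ and $b'=b(w')$,
$$\|G_z(w)-G_z(w')\|^2\le\|w-w'\|^2+2\lambda\Big[\mu\|b-b'\|^2-(b-b')^\top(w-w')\Big].\tag{3}$$
The same holds if $h$ is replaced by any convex $\rho$-Lipschitz function and $b(\cdot)$ by its subgradient.

The bracket involves neither the link nor the data. Expansion is therefore controlled by the shape of $\Delta$ alone.

**Lemma 2 (Expansion away from the origin).** Under Assumption 1, for $p<\infty$ there are $r_0,r_1\ge0$ with $r_0+r_1\sqrt T\le C\mu\rho\,\Gamma(T)$ such that, for all $z$,
$$\|G_z(w)-G_z(w')\|^2\le\|w-w'\|^2+r_1^2\quad\text{whenever }\max\{\|w\|,\|w'\|\}\ge r_0 .$$

**Lemma 3 (Non-expansive surrogate).** Under Assumption 1, for $1<p\le\infty$ there are non-expansive maps $\tilde G_z$ with $\|\tilde G_z(w)-w\|\le\mu L$ and the following property. If $\tilde F_k(S)$ is the output of (1) with $\tilde G$ in place of $G$, then for every dataset and every index sequence,
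$$\|F_k(S)-\tilde F_k(S)\|\le r:=C\mu\rho\,\Gamma(T).$$

The error $r$ does not accumulate when many samples are changed. This is what allows its contribution to the gap to decay with the sample size.

**Theorem 1 (Stability and generalization bounds).** Under Assumption 1, for every $A$, $w_0$ and $k$, and all datasets $S,\tilde S$,
$$\eta_k(S,\tilde S)\le\frac{2L\mu T}{KN}+C\mu\rho\,\Gamma(T).\tag{4}$$
For all distributions $\mathcal D_1,\dots,\mathcal D_K$,
$$|\epsilon_{\rm gen}|\le C\left(\frac{L^2\mu T}{KN}+\frac{L\mu\rho\,\Gamma(T)}{\sqrt{KN}}\right).\tag{5}$$

For logistic regression, the mixed smoothness constant of [1] satisfies $L_{wx}\epsilon\ge\rho/2$, as is seen at $w=0$. The adversarial term in [1] is thus at least $L\mu\rho T$. Bound (5) reduces it by a factor of order $T\sqrt{KN}/\Gamma(T)$. For $\ell_2$ attacks, the new term is $CL\mu\epsilon/\sqrt{KN}$.

## 4. Lower Bounds

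The lower bounds combine two effects. Oscillation across a valley of the loss produces a slow drift along the valley. The kink of $h$ at the origin then lets an arbitrarily weak signal decide whether the oscillation starts.

Drift caused by oscillation is known from work on subgradient instability [13] and on the edge of stability [14]. Oscillation in $\ell_\infty$-robust logistic regression is studied in [15]. Here we need the exact order of the drift for each $\ell_p$ ball. Proofs are in Appendix B.

**Assumption 2 (Lower-bound setting).** We have $X\ge3\rho$. The link is either affine, $f(t)=t/2$, or logistic. In the logistic case, $\mu\rho^2\le c_*$ for a sufficiently small constant $c_*(p)\le1/8$.

Write $\Gamma_0=\Gamma$ for $p<\infty$, and $\Gamma_0=1$ for $p=\infty$.

**Lemma 4 (Drift of an oscillating orbit).** Let Assumption 2 hold, with $p\notin\{2,\infty\}$, and let $m\ge1$. There are orthonormal vectors $e_u,e_v$ and $\lambda>0$ with the following properties.

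- The point $z_0=b(e_u)$ is a positive multiple of $e_u$.
- For small $\tau>0$, the vector $b(e_u+\tau e_v)$ lies in $\operatorname{span}(e_u,e_v)$ and is not parallel to $e_u+\tau e_v$.
- For either sign, consider the orbit of $G_{z_0}$ from $w_1=\frac\mu2\big(z_0-b(-\lambda e_u\pm e_v)\big)$. It satisfies $e_u^\top w_n>0$ for all $n$, and $e_u^\top w_m\ge c\mu\rho\,\Gamma(m)$.

**Lemma 5 (A switch at the origin).** Let Assumption 2 hold, with $1<p\le\infty$, and let $m\ge1$. There are a unit vector $d$ and $\gamma\in(0,3\rho]$ such that $\bar z=\gamma d-b(d)$ has norm at most $2\rho$ and the following holds. Let $w_n^\pm$ be the orbits of $G_{\bar z}$ from
$$w_1^\pm=\tfrac\mu2\big(\bar z\mp b(d)\big).$$
Then $b$ is continuous at $\pm d$ and at $w_1^\pm,\dots,w_m^\pm$. The separation $\Lambda=d^\top(w_m^+-w_m^-)$ satisfies
$$|\Lambda|\ge c\mu\rho\,\Gamma_0(m).$$
Moreover, $\Lambda>0$ when $\Gamma_0(m)\ge C$.

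The sample $\bar z$ moves a point on the negative $d$-axis along that axis toward the origin. A run that lands just past the origin follows $w^+$, and a run that lands just short of it follows $w^-$.

**Theorem 2 (Instability on every connected graph).** Let Assumption 2 hold. Suppose that $A^D$ has positive entries for some $D\ge1$, and that $T\ge2(N+D)$. There are an initial point and datasets $S,\tilde S$ such that, for all $i,j,k$,
$$\mathbb E\,\|F_k(S)-F_k(S^{(ij)})\|\ge c\mu\rho\,\Gamma_0(T).$$
The two datasets can be taken arbitrarily close to each other.

For a connected graph with self-loops, any $D$ at least the diameter works. No such topology, and no choice of its weights, lowers the second term of (4) once $T\ge2(N+D)$.

**Theorem 3 (Lower bound on the gap).** Let Assumption 2 hold, with $a_{\ell k}=1/K$ and $T\ge2N$. There are $K_0$ and $\mu_0>0$, depending on $p,M,N,T,X,\epsilon$, with the following property. Take the affine link with any $\mu$, or the logistic link with $\mu\le\mu_0$. Then some initial point and some two-point distribution, shared by all agents, give
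$$|\epsilon_{\rm gen}|\ge c\,\frac{L\mu\rho\,\Gamma_0(T)}{\sqrt{KN}}\qquad\text{for all }K\ge K_0 .$$
If $\Gamma_0(T)\ge C$, the gap is positive, so the network overfits.

The first terms of (4) and (5) are also necessary, by the usual linear example. Take the affine link, a unit vector $d$ at which $b$ is continuous, equally likely samples $b(d)\pm\frac X3d$, and $w_0=\mu XTd$. Each adaptation step adds $\pm\mu Xd/6$. On every graph, this gives $\epsilon_{\rm gen}=\mu X^2T/(36KN)$ and $\sup\eta_k\ge\mu XT/(3KN)$.

Hence, for $1<p<\infty$, each term of Theorem 1 is optimal up to a constant depending on $p$.

## 5. Optimization-Generalization Trade-off

In [1], the generalization bound is added to an optimization error of order $1/(\mu T)+\mu$. The best resulting bound is of order $\sqrt{\epsilon+1/(KN)}$, which does not vanish with more data.

Since $\Gamma(T)\le2\sqrt T$, bound (5) and the AM–GM inequality give
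$$|\epsilon_{\rm gen}|\le C\left(\frac{L^2\mu T}{KN}+\mu\rho^2\right).$$
The adversarial term is now absorbed by the $O(\mu)$ part of the optimization error. Whenever that optimization estimate holds, choosing $\mu T\asymp\sqrt{KN}$ and $\mu\lesssim1/\sqrt{KN}$ gives excess risk $O(1/\sqrt{KN})$, as in clean training.

The choice of norm matters more for stability. Fix $\rho$, $L$, $\beta$ and the training time $\mu T$, and consider the worst dimension. The adversarial instability is $\Theta(\mu)$ for $p\in\{2,\infty\}$ and $\Theta(\sqrt\mu)$ for every other $p>1$.

## 6. Conclusion

For linear classifiers under $\ell_p$ attacks with $1<p<\infty$, the function (2) gives the optimal adversarial term in both the stability bound and the generalization bound for diffusion training.

Several questions remain open. For $p=\infty$, our bounds match only when $\mu\beta L^2T=O(1)$, and we do not treat $p=1$. Theorem 2 concerns worst-case datasets rather than an average over datasets. Both lower bounds use a chosen initial point, and the thresholds $K_0$ and $\mu_0$ in Theorem 3 are not quantified.

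## Appendix A. Proofs of the Upper Bounds

### A.1. Proof of Lemma 1

Put $v=w-w'$. Let $t,t'$ be the arguments of $f'$ at $w,w'$, and set $s=f'(t)$ and $s'=f'(t')$. By symmetry, assume $s\ge s'$. Then
$$G_z(w)-G_z(w')=v-\mu s'(b-b')-\mu(s-s')(b-z).$$
Convexity of $h$ gives $(b-z)^\top v\ge t-t'$. Smoothness and convexity of $f$ give
$$(s-s')(t-t')\ge(s-s')^2/\beta\ge\mu L^2(s-s')^2 .$$
The squared norm is therefore at most
$$\|v\|^2-2\mu s'(b-b')^\top v-2\mu^2L^2(s-s')^2+2\mu^2s'^2\|b-b'\|^2+2\mu^2L^2(s-s')^2 .$$
Since $s'^2\le s'$, this proves (3) with $\lambda=\mu s'$. ∎

### A.2. Proof of Lemma 2

The map $b$ is monotone and $\|b-b'\|\le2\rho$. So $r_0=0$ and $r_1^2=8\mu^2\rho^2$ always work, which gives the $\sqrt T$ branch of (2), as in [4].

For the other branch, let $P=\max\{p,2\}$. Uniform convexity of $\ell_p$ (see [16]) gives $c_p>0$ such that
$$\big\|\tfrac12(b+b')\big\|_p\le\epsilon\Big(1-c_p\big(\|b-b'\|_p/\epsilon\big)^P\Big)\qquad\text{for all }b,b'\in\Delta .$$
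Put $\xi=\|b-b'\|/\rho$, so that $\xi\le\|b-b'\|_p/\epsilon$. For $H>0$, let $r_0=H\kappa\mu\rho/(2c_p)$, and suppose that $\|w\|\ge r_0$. Since $b'$ is optimal for $w'$,
$$(b-b')^\top(w-w')\ge(b-b')^\top w=2h(w)-(b+b')^\top w\ge2c_p\,h(w)\,\xi^P\ge H\mu\rho^2\xi^P .$$
The bracket in (3) is thus at most $\mu\rho^2(\xi^2-H\xi^P)$.

For $p\le2$, take $H=1$ and $r_1=0$.

For $p>2$, we have $\xi^2-H\xi^p\le H^{-2/(p-2)}$, so $r_1=\sqrt2\,\mu\rho H^{-1/(p-2)}$ works. Choosing $H=(\sqrt T/\kappa)^{(p-2)/(p-1)}$ gives
$$H\kappa=\sqrt T\,H^{-1/(p-2)}=\kappa^{\frac1{p-1}}T^{\frac{p-2}{2p-2}}.$$
∎

### A.3. Proof of Lemma 3

We repeatedly use one observation. For any convex function of the difference between two runs, the combination step does not increase its maximum over the agents.

**Finite $p$.** Kirszbraun's theorem states that a 1-Lipschitz map from a subset of a Hilbert space into a Hilbert space has a 1-Lipschitz extension to the whole space. Using extension theorems to build Lipschitz approximations is a classical idea [17].

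Fix $z$ and write $G=G_z$. Let $\{o_w\}_{w\in\mathbb R^M}$ be an orthonormal family in an auxiliary Hilbert space, and put $\iota(w)=(w,r_1o_w/\sqrt2)$. For $w\ne w'$,
$$\|\iota(w)-\iota(w')\|^2=\|w-w'\|^2+r_1^2 .$$
By Lemma 2, the map $\iota(w)\mapsto G(w)$, defined for $\|w\|\ge r_0$, is 1-Lipschitz. Let $E$ be its extension, and define $G^\circ=E\circ\iota$ and $\tilde G(w)=E(w,0)$.

Then $\tilde G$ is non-expansive, and $G^\circ(w)=G(w)$ for $\|w\|\ge r_0$. For all $w,w'$,
$$\|G^\circ(w)-G^\circ(w')\|^2\le\|w-w'\|^2+r_1^2,\qquad\|G^\circ(w)-\tilde G(w')\|^2\le\|w-w'\|^2+r_1^2.\tag{6}$$
We also have
$$\|G(w)-G^\circ(w')\|^2\le\max\{\|w-w'\|^2,16r_0^2\}+4r_1^2.\tag{7}$$
If $\|w\|\ge r_0$, this follows from (6). If $\|w'\|\ge r_0$, it follows from Lemma 2. Otherwise, pick $w''$ with $\|w''\|=r_0$. Both $G(w)$ and $G^\circ(w')$ lie within $(4r_0^2+r_1^2)^{1/2}$ of $G(w'')=G^\circ(w'')$, which gives (7).

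By (7) and induction, the runs using $G$ and $G^\circ$ end within $(16r_0^2+4r_1^2T)^{1/2}$ of each other. By (6), the runs using $G^\circ$ and $\tilde G$ end within $r_1\sqrt T$. The total is at most $4r_0+3r_1\sqrt T\le C\mu\rho\,\Gamma(T)$.

It remains to bound $v=w'-\tilde G(w')$. Assume $v\neq0$ and take $w=w'+tv$ with $t$ large. Then $G^\circ(w)=G(w)=w-v_t$ for some $v_t$ with $\|v_t\|\le\mu L$. The second inequality in (6) reads
$$\|tv+v-v_t\|^2\le t^2\|v\|^2+r_1^2 .$$
Hence $\|v\|^2\le\mu L\|v\|+r_1^2/(2t)$. Letting $t\to\infty$ gives $\|v\|\le\mu L$.

**The case $p=\infty$.** Define $\tilde G_z$ by (1), with $h$ replaced by
$$\tilde h(w)=\max_{b\in\Delta}\big(b^\top w-\tfrac\mu2\|b\|^2\big)$$
and $b$ replaced by $\tilde b=\nabla\tilde h$. Then $0\le h-\tilde h\le\mu\rho^2/2$, and $\tilde b(w)_i$ equals $w_i/\mu$ clipped to $[-\epsilon,\epsilon]$. The bracket in (3) is nonpositive for $\tilde b$, so $\tilde G_z$ is non-expansive. Its displacement is at most $\mu L$.

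Put $v=w-w'$, $b=b(w)$ and $b'=\tilde b(w')$. Let $t=h(w)-z^\top w$ and $t'=\tilde h(w')-z^\top w'$, with slopes $s=f'(t)$ and $s'=f'(t')$. Set $\hat b=b$ if $s\ge s'$, and $\hat b=b'$ otherwise. Then
$$G_z(w)-\tilde G_z(w')=v^{(1)}-\mu(s-s')(\hat b-z),\qquad v^{(1)}=v-\mu\min\{s,s'\}(b-b').$$
Convexity of $h$ in the first case, and of $\tilde h$ in the second, gives
$$(s-s')(\hat b-z)^\top v\ge(s-s')^2/\beta-|s-s'|\,\mu\rho^2/2.\tag{8}$$

Let $\operatorname{dist}(\cdot)$ denote the distance to the box $[-3\mu\epsilon,3\mu\epsilon]^M$. We claim that $\operatorname{dist}(v^{(1)})\le\operatorname{dist}(v)$. Each coordinate moves by at most $2\mu\epsilon$, so a coordinate with $|v_i|\le\mu\epsilon$ stays in the box. If $v_i>\mu\epsilon$, then $w_i>0$ or $w_i'<-\mu\epsilon$. In either case $b_i\ge b_i'$, so $v_i^{(1)}\in[-\mu\epsilon,v_i]$. The case $v_i<-\mu\epsilon$ is symmetric.

Let $v^{(2)}$ be the projection of $v^{(1)}$ onto the box. Then $\|v^{(1)}-v^{(2)}-v\|\le5\mu\rho$. Using (8) and $\mu L^2\le1/\beta$,
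$$\begin{aligned}\operatorname{dist}\big(G_z(w)-\tilde G_z(w')\big)^2&\le\big\|v^{(1)}-v^{(2)}-\mu(s-s')(\hat b-z)\big\|^2\\&\le\operatorname{dist}(v)^2-\mu(s-s')^2/\beta+11\mu^2\rho L|s-s'|\\&\le\operatorname{dist}(v)^2+31\beta\mu^3\rho^2L^2 .\end{aligned}$$
The function $\operatorname{dist}$ is convex, so the two runs end within $3\mu\rho+\mu\rho\sqrt{31\mu\beta L^2T}$ of each other. ∎

### A.4. Proof of Theorem 1

**Stability.** Fix the indices and compare the surrogate runs on $S$ and $S^{(ij)}$. Adaptation adds at most $2\mu L$ to their distance when the replaced sample is used, and nothing otherwise. Unrolling the recursion, as in [8, 9], gives
$$\|\tilde F_k(S)-\tilde F_k(S^{(ij)})\|\le\tau_{ij}:=2\mu L\sum_{n=1}^T[A^{T-n+1}]_{jk}\,\mathbf 1\{i_{j,n}=i\}.$$
The columns of each power of $A$ sum to one, so $\sum_{i,j}\tau_{ij}=2\mu LT$. Adding $2r$ proves (4).

**Generalization.** We use the localization idea of [12], applied separately to groups of samples ranked by influence.

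Keep the indices fixed. Label the pairs $(i,j)$ by $a=1,\dots,KN$ so that $\tau_1\ge\tau_2\ge\cdots$. Draw two independent datasets $(z_a^+)$ and $(z_a^-)$, and independent uniform signs $\sigma_a$. Let $w(\sigma)$ and $\tilde w(\sigma)$ be the true and surrogate outputs on the dataset $(z_a^{\sigma_a})$. By exchangeability,
$$\epsilon_{\rm gen}=\frac1{KN}\,\mathbb E\sum_a\sigma_a\big[g(w(\sigma);z_a^-)-g(w(\sigma);z_a^+)\big].\tag{9}$$
Condition on the indices and on both datasets. Only finitely many outcomes remain, so the surrogates need not be measurable in $z$. Write $z_a$ for either of the two families.

Fix a set $J$ of labels and the signs outside $J$. Let $\bar w$ be the mean of $\tilde w(\sigma)$ over the signs in $J$, and put $V^2=\sum_{a\in J}\tau_a^2$.

Flipping $\sigma_a$ moves $\tilde w$ by at most $\tau_a$. The Efron–Stein and bounded-differences inequalities [18] therefore give
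$$\mathbb E\|\tilde w-\bar w\|\le V/2,\qquad\mathbb P\big(\|\tilde w-\bar w\|>(\tfrac12+t)V\big)\le e^{-2t^2}\quad(t\ge0).$$
By Lemma 3, it follows that
$$\mathbb P\big(\|w(\sigma)-\bar w\|>2^l(r+V)\big)\le e^{-4^l/2},\qquad l=0,1,\dots\tag{10}$$

Define
$$Z(t)=\sup_{\|w-\bar w\|\le t}\Big|\sum_{a\in J}\sigma_a\big[g(w;z_a)-g(\bar w;z_a)\big]\Big| .$$
The contraction principle [19, Theorem 4.12] states that, for 1-Lipschitz maps $\varphi_a$ with $\varphi_a(0)=0$ and any bounded set of vectors $(t_a)$,
$$\mathbb E\sup\Big|\sum\sigma_a\varphi_a(t_a)\Big|^2\le4\,\mathbb E\sup\Big|\sum\sigma_at_a\Big|^2 .$$
Apply it to translates of $f$, with $t_a=h(w)-h(\bar w)-z_a^\top(w-\bar w)$. The supremum of $|\sum\sigma_at_a|$ is at most $t\big(\rho|\sum\sigma_a|+\|\sum\sigma_az_a\|\big)$. Hence
$$\big(\mathbb EZ(t)^2\big)^{1/2}\le2tL\sqrt{|J|}.$$

The sum $\sum_{a\in J}\sigma_ag(\bar w;z_a)$ has mean zero. Split the remaining part according to the dyadic size of $\|w(\sigma)-\bar w\|$. By Cauchy–Schwarz and (10),
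$$\Big|\mathbb E\sum_{a\in J}\sigma_ag(w(\sigma);z_a)\Big|\le2L\sqrt{|J|}\,(r+V)\Big(1+\sum_{l\ge0}2^{l+1}e^{-4^l/4}\Big)\le CL\sqrt{|J|}\,(r+V).$$

Apply this bound to the blocks $J_l=\{a\le KN:2^l\le a<2^{l+1}\}$, with corresponding values $V_l$. We have $\sum_l\sqrt{|J_l|}\le C\sqrt{KN}$. Since the $\tau_a$ are nonincreasing,
$$\sum_l\sqrt{|J_l|}\,V_l\le\sum_l2^l\tau_{2^l}\le2\sum_a\tau_a=4\mu LT .$$
Substituting into (9) proves (5). ∎

## Appendix B. Proofs of the Lower Bounds

### B.1. Proof of Lemma 4

**Reduction to a plane.** Let $e_u,e_v$ be the normalized indicators of two disjoint blocks of $M_u$ and $M_v$ coordinates. Their span is preserved by $b$, and
$$h(ue_u+ve_v)=\rho_0\|(\theta u,v)\|_q,\qquad\rho_0=\epsilon M_v^{1/2-1/p},\qquad\theta=(M_u/M_v)^{1/2-1/p}.$$
Take $M_v=1$ if $p<2$, and $M_v=\lfloor M/2\rfloor$ if $p>2$. Then $\rho/2\le\rho_0\le\rho$.

As $M_u$ ranges over $1,\dots,\lfloor M/2\rfloor$, the values of $1/\theta$ range from $1$ to at least $\kappa/\sqrt3$, with consecutive ratios at most $\sqrt2$. We can therefore arrange that
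$$\tfrac12\min\{\kappa,\sqrt m\}\le1/\theta\le\min\{\kappa,\sqrt m\}.\tag{11}$$
In particular, $\theta\le1$ and $m\theta^2\ge1$.

We have $z_0=\rho_0\theta e_u$. The slope of $b(e_u+\tau e_v)$ is $\theta^{-q}\tau^{q-1}$, which differs from $\tau$ for small $\tau>0$ because $q\ne2$. This proves the first two properties.

For the third, write $w=\frac{\mu\rho_0}2(Ue_u/\theta+Ve_v)$, and put
$$a=|V|,\qquad\nu=\|(U,V)\|_q,\qquad\alpha=q-1 .$$
Let $\omega=\mu\rho_0^2/4$ for the logistic link and $\omega=0$ for the affine link. For $U>0$, the map $G_{z_0}$ becomes
$$U'=U+\theta^2s\big(1-(U/\nu)^\alpha\big),\qquad V'=V-s\operatorname{sign}(V)(a/\nu)^\alpha,\tag{12}$$
where $s=1+\tanh\big(\omega(\nu-U)\big)$. Thus $U$ never decreases, and $1\le s\le\min\{2,1+\omega a\}$.

The initial point has $U_1\in[\theta^2,2\theta^2]$ and $a_1=(1+(\theta\lambda)^q)^{-1/p}$. By choosing $\lambda$, we can make $a_1$ any number in $(0,1)$. It remains to show that $U_m/\theta\ge c\,\Gamma(m)$.

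**The case $p<2$.** Here $\alpha>1$. Take $a_1=1/2$ and $\omega\le1/16$, and let $\Psi(a,U)=s\,(a/\nu)^\alpha$. On $[\frac14,\frac34]\times[0,1]$, direct differentiation gives a constant $C_0=C_0(p)$ with
$$|\partial_U\Psi|\le C_0,\qquad0\le\partial_a\Psi\le\omega+C_0U^q,\qquad|\Psi-1|\le\omega+C_0U .$$
Put $U_*=\min\{1/8,1/(16C_0)\}$ and $E_n=\Psi(a_n,U_n)-2a_n$. We claim that, as long as $U_n\le U_*$,
$$|a_n-\tfrac12|\le\tfrac18\qquad\text{and}\qquad|E_n|\le\omega+C_0U_n .$$

The claim holds for $n=1$. Suppose it holds at step $n$. Then $\Psi(a_n,U_n)\ge7/8>a_n$, so $V$ changes sign and
$$a_{n+1}=a_n+E_n=\tfrac12\big(\Psi(a_n,U_n)+E_n\big)\in[\tfrac38,\tfrac58].$$
If $U_{n+1}\le U_*$, the mean value theorem and $0\le\partial_a\Psi\le2$ give
$$|E_{n+1}|\le|E_n|+C_0(U_{n+1}-U_n).$$
This proves the claim.

While $U_n\le U_*$, we have $(U_n/\nu_n)^\alpha\le1/3$, so $U$ increases by at least $\theta^2/2$ per step. Hence $U_m\ge\min\{U_*,m\theta^2/2\}\ge c$, and (11) completes this case.

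**The case $p>2$.** Here $0<\alpha<1$. Take $a_1=6^{-1/(1-\alpha)}$ and $\omega\le(1-\alpha)/4$. Define
$$t=\frac a\nu,\qquad\xi=\frac a{st^\alpha}=\frac{a^{1-\alpha}\nu^\alpha}s .$$
The ratio $\xi$ compares $|V|$ with the length of its next step. With $c_0=\min\{\alpha,1-\alpha\}/24$, we claim that at every step
$$0<\xi\le1-c_0\min\{1,U\}.\tag{13}$$

Initially $\nu\le3$, so $\xi\le1/2$. Suppose that (13) holds at some step. Then $V$ changes sign, and
$$a'=st^\alpha(1-\xi)=a(1-\xi)/\xi>0 .$$
Since $a\le2\xi$, we have $s\le1+(1-\alpha)\xi/2\le1/\alpha$. Using $U\ge\theta^2$ and $1-(U/\nu)^\alpha\le\alpha(\nu-U)/U$ in (12), we get $U'\le\nu$. Hence $\nu'\le\nu+a'$.

It follows, by the weighted AM–GM inequality, that
$$\xi'\le a'^{\,1-\alpha}\nu'^{\,\alpha}\le s(1-\xi)^{1-\alpha}\big(\xi+t(1-\xi)\big)^\alpha\le s\big[1-(1-\alpha)\xi-\alpha(1-\xi)(1-t)\big].$$
The bound on $s$ then yields
$$1-\xi'\ge\tfrac12(1-\alpha)\xi+\alpha(1-\xi)(1-t).$$
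If $t\le1/2$, the right side is at least $\min\{\alpha,1-\alpha\}/2$. If $t>1/2$, then $\xi=\nu t^{1-\alpha}/s\ge U/4$, so the right side is at least $(1-\alpha)U/8$. Since $U'\le U+2\theta^2\le3U$, (13) holds at the next step.

By (13), $a'\ge c_0t^\alpha\min\{1,U\}$. Therefore
$$t'\ge\frac{a'}{a'+3U}\ge\frac{c_0\,t^\alpha}{4\max\{1,U\}} .$$
Let $\bar U=\max\{1,U_m\}$. Since $t_1\ge a_1/3$, induction gives, for all $n\le m$,
$$t_n\ge t_*:=\min\big\{a_1/3,\ (c_0/4)^{1/(1-\alpha)}\big\}\,\bar U^{-1/(1-\alpha)} .$$

Next, $1-(U/\nu)^\alpha=1-(1-t^q)^{1/p}\ge t^q/p$, and $q/(1-\alpha)=p/(p-2)$. Summing (12) gives
$$U_m\ge m\theta^2t_*^q/p\ge c\,m\theta^2\,\bar U^{-p/(p-2)} .$$
Since $m\theta^2\ge1$, this implies $U_m\ge c\,(m\theta^2)^{(p-2)/(2p-2)}$, whether or not $U_m$ exceeds one. By (11),
$$U_m/\theta\ge c\,m^{\frac{p-2}{2p-2}}\,\theta^{-\frac1{p-1}}\ge c\,\Gamma(m).$$
∎

### B.2. Proof of Lemma 5

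Let $C_1>1$ be a sufficiently large constant depending on $p$.

**Suppose $\Gamma_0(m)<C_1$.** Choose a unit vector $d$ with $b(d)=\rho d$. A coordinate vector works for $p\le2$, and the normalized all-ones vector works for $p>2$. Put $\gamma=(2+\frac1{2m})\rho$.

The two orbits start on the positive $d$-axis, a distance $\mu\rho$ apart. Each moves outward along this axis by at most $\mu\rho/(2m)$ per step. So $|\Lambda|\ge\mu\rho/2$, and $b$ is continuous at all the required points.

**Suppose $\Gamma_0(m)\ge C_1$.** Then $m\ge2$ and $p\notin\{2,\infty\}$. Apply Lemma 4 with $m-1$ in place of $m$. For small $\tau>0$, let
$$d=e_u\cos\tau+e_v\sin\tau,\qquad d^\perp=-e_u\sin\tau+e_v\cos\tau .$$
Then $b(d)=h(d)d+\zeta d^\perp$, where $\zeta$ is nonzero, has constant sign, and tends to zero with $\tau$. Set $\gamma=2h(d)-2\lambda|\zeta|$. This gives
$$w_1^-=\tfrac\mu2\gamma d,\qquad w_1^+=\mu|\zeta|\big(-\lambda d-\operatorname{sign}(\zeta)\,d^\perp\big).$$

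Now let $\tau\downarrow0$. We have $\bar z\to z_0$ and $\gamma\to2\|z_0\|\in(0,2\rho]$. The point $w_1^-$ tends to $\mu z_0$, which is a fixed point of $G_{z_0}$. The point $w_1^+$ tends to zero with limiting direction $-\lambda e_u\pm e_v$. Since $f'(0)=1/2$, the point $w_2^+$ tends to the initial point of Lemma 4.

Both limiting orbits avoid the origin, and $G_z(w)$ is jointly continuous for $w\ne0$. Therefore
$$\lim_{\tau\downarrow0}\Lambda\ge\mu\rho\big(c\,\Gamma(m-1)-1\big).$$
Since $\Gamma(m-1)\ge\Gamma(m)/\sqrt2$, it suffices to take $C_1$ large and then $\tau$ small. ∎

### B.3. Proof of Theorem 2

Put $n_0=N+D$ and $m=T-n_0\ge T/2$, and apply Lemma 5. Let every sample of $S$ be $\bar z$, and let every sample of $\tilde S$ be $\bar z+\zeta d$, where $0<\zeta\le\rho$. For $u<0$,
$$G_{\bar z+\zeta d}(ud)=\Phi_\zeta(u)\,d,\qquad\Phi_\zeta(u)=u+\mu(\gamma+\zeta)f'\big(-(\gamma+\zeta)u\big),$$
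and the same formula holds with $\zeta=0$.

By Assumption 2, each $\Phi_\zeta$ is a strictly increasing bijection of $\mathbb R$ with $\Phi_\zeta(u)>u$. Also, $\Phi_\zeta(u)>\Phi_0(u)$ for $u<0$ and $\zeta>0$.

Start from $w_0=\Phi_0^{-n_0}(-\xi)\,d$, where $\xi\ge0$. When $\zeta=\xi=0$, all iterates before time $n_0$ lie strictly on the negative $d$-axis. There are finitely many index sequences, so this remains true on $S$ and on every $S^{(ij)}$ for small $\zeta$ and $\xi$. On $S$, every agent is at $-\xi d$ at time $n_0$.

Let $\mathcal E_{ij}$ be the event that agent $j$ draws sample $i$ during the first $N$ steps. Its probability is at least $1-1/e$.

First take $\xi=0$. By monotonicity, the run on $S^{(ij)}$ is at least as far along $d$ as the run on $S$, up to time $n_0$. On $\mathcal E_{ij}$, the inequality becomes strict when the replaced sample is drawn, and strictness propagates along positive entries of $A$. All powers $A^n$ with $n\ge D$ are positive. Hence, at time $n_0$, every agent is strictly on the positive $d$-axis.

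By continuity and finiteness, this conclusion persists for some $\xi\in(0,\zeta)$, simultaneously for all $i,j$. Fix such a $\xi$ for each small $\zeta$.

Now let $\zeta\downarrow0$. All iterates at time $n_0$ tend to zero. At time $n_0+1$, all agents tend to $w_1^-$ on $S$. On $S^{(ij)}$, given $\mathcal E_{ij}$, they all tend to $w_1^+$. By the continuity in Lemma 5, the final outputs tend to $w_m^-$ and $w_m^+$, respectively.

For small $\zeta$, the expected distance is therefore at least $|\Lambda|/2\ge c\mu\rho\,\Gamma_0(T)$. ∎

### B.4. Proof of Theorem 3

Put $m=T-N\ge T/2$. Take $d,\gamma,\bar z,w_n^\pm,\Lambda$ from Lemma 5, applied to the affine link with step-size one. Let $X_0=X/3$, and draw samples $z_\sigma=\bar z+\sigma X_0d$ with a uniform sign $\sigma$. These satisfy $\|z_\sigma\|\le X$.

All agents share one iterate, which we write as $\mu\hat w_n$. Let $\bar\sigma_n$ be the mean of the $K$ signs used at step $n$, and let $\bar\sigma$ be the mean of all $KN$ signs in the dataset.

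We take the joint limit $K\to\infty$, $\mu\to0$. The rescaled iterates stay in a fixed bounded set, and the implied constants below do not depend on $K$ or $\mu$. For the affine link, all $O(\mu)$ terms vanish and $\hat w_n$ does not depend on $\mu$. In that case no restriction on $\mu$ is needed.

**A Gaussian limit.** Put $Y=\sqrt{KN}\,\bar\sigma$ and $W=\sqrt K\sum_{n\le N}\bar\sigma_n$. Two different draws by one agent select the same sample with probability $1/N$. Hence
$$\mathbb EY^2=1,\qquad\mathbb EW^2=2N-1,\qquad\mathbb E[YW]=\sqrt N .$$
By the central limit theorem over the agents, $(Y,W)$ converges to a centered Gaussian vector with these moments. The bound $\mathbb EY^2=1$ gives uniform integrability, so
$$\mathbb E\big[Y\mathbf 1\{W>0\}\big]\to\sqrt{\frac N{2\pi(2N-1)}}\ge\frac1{2\sqrt\pi}.\tag{14}$$

**Approach to the origin.** While $\hat w_{n-1}=u_{n-1}d$ with $u_{n-1}<0$, the next iterate is $u_nd$, where
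$$u_n=\Phi(u_{n-1})+\bar\sigma_nB(u_{n-1}).$$
Here $\Phi(u)=u+\frac12\big(k_+(u)+k_-(u)\big)$ and $B=\frac12(k_+-k_-)$, with
$$k_\pm(u)=(\gamma\pm X_0)\,f'\big(-\mu(\gamma\pm X_0)u\big).$$
On bounded sets,
$$\Phi(u)=u+\gamma/2+O(\mu),\qquad\Phi'=1+O(\mu),\qquad B=X_0/2+O(\mu).$$

For small $\mu$, the map $\Phi$ is an increasing bijection. Choose $\hat w_0=u_0d$ with $\Phi^N(u_0)=0$, so that $u_0=-N\gamma/2+O(\mu)$.

Since $\mathbb E\bar\sigma_n^2=1/K$, with probability tending to one all of $u_0,\dots,u_{N-1}$ are negative. On this event, the mean value theorem gives
$$u_N=\frac{X_0}2\sum_{n\le N}\big(1+O(\mu)\big)\bar\sigma_n .$$
Thus $\sqrt K\,u_N-X_0W/2\to0$ in probability. It follows that $u_N\to0$ in probability. With probability tending to one, $u_N$ is also nonzero and has the sign of $W$.

**After the switch.** Every step has the form
$$\hat w_n=\hat w_{n-1}+\tfrac12\big(\bar z-b(\hat w_{n-1})\big)+O(\mu+|\bar\sigma_n|).$$
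So $\hat w_{N+1}$ approaches $w_1^+$ or $w_1^-$ according to the sign of $W$. By the continuity in Lemma 5,
$$d^\top\hat w_T-d^\top w_m^--\Lambda\,\mathbf 1\{W>0\}\to0\tag{15}$$
in probability. The left side is bounded, so the convergence also holds in mean square.

**The gap.** For the two-point distribution,
$$R(\mu\hat w)-R_S(\mu\hat w)=\frac{\bar\sigma}2\big[g(\mu\hat w;z_-)-g(\mu\hat w;z_+)\big]=\mu\bar\sigma\Big(\frac{X_0}2\,d^\top\hat w+O(\mu)\Big).$$
Using $\mathbb EY=0$, Cauchy–Schwarz, (14) and (15), we obtain
$$\frac{\sqrt{KN}\,\epsilon_{\rm gen}}\mu\longrightarrow\frac{X_0\Lambda}2\sqrt{\frac N{2\pi(2N-1)}} .$$
Finally, $X_0\ge L/4$ and $|\Lambda|\ge c\rho\,\Gamma_0(T)$, with $\Lambda>0$ when $\Gamma_0(T)\ge C$. This proves the theorem. ∎
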